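# A short proof of the oracle property for penalized Bregman divergence

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A penalized estimator has the oracle property if it sets the null coefficients to zero and estimates the others as though the null ones were known. Zhang, Jiang & Chai (2010) established this property for Bregman divergence losses with a diverging number of parameters, under both nonconvex and weighted $L_1$-penalties. We derive their two oracle theorems, and the accompanying existence theorems, from one lemma on the score. Its proof is a Taylor expansion in one variable and a variance calculation. No exponential inequality, fixed-point theorem or convexity is needed, and three moments of the response suffice. Two hypotheses on the nonconvex penalty must be corrected, because the theorem is false when they are read literally; the corrections exclude none of the penalties those authors consider. A short refinement relaxes the conditions on the dimension.

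*Some key words*: Bregman divergence; Consistency; Diverging dimension; Nonconvex penalty; Oracle property; Weighted lasso.

## 1. INTRODUCTION

Penalization selects variables and estimates their effects in a single step, and the oracle property is its usual asymptotic justification. Fan & Li (2001) obtained the property for penalized likelihood in fixed dimension, and Zou (2006) obtained it for weighted $L_1$-penalties. Fan & Peng (2004) let the dimension $p_n$ grow with the sample size $n$. Zhang, Jiang & Chai (2010), hereafter ZJC, replaced the likelihood by a Bregman divergence, which need not be convex in the parameter or satisfy a Bartlett identity. Their main result is the oracle property, given in their Theorem 2 for nonconvex penalties and in their Theorem 6 for weighted $L_1$-penalties. Their Theorems 1 and 5 supply the estimators to which it applies.

Much of the related work aims at larger dimensions, at the price of further assumptions on the loss, the tails or the design. See Fan & Lv (2011), Bradic et al. (2011), Jiang & Zhang (2013) and Loh & Wainwright (2017). Kuchibhotla (2018) obtains deterministic expansions of smooth $M$-estimators from a fixed-point theorem, and Gauss & Nagler (2024) treat general penalized estimating equations. We use none of these results.

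Our aim is economy of proof, and there are three savings.

First, the score is bounded by variances alone. The crude inequality $\|\cdot\|_\infty\le\|\cdot\|_2$ costs nothing, because the estimation error already contributes a term at least as large. Thus the Bernstein moment condition of ZJC, and the exponential inequalities that go with it, disappear.

Second, both penalty families are covered by one argument, and sparsity and normality are both read off the first-order condition. No Hessian is inverted, so the oracle theorems need no condition on its eigenvalues or on the size of the penalty's bias.

Third, existence follows from a single minimization over a ball. This replaces the comparison of eleven terms in the proof of ZJC's Theorem 5. These comparisons refer to the printed article; its online supplement was not available to us.

The ingredients are classical. Linearizing the score goes back to Cramér (1946), and comparing it with the slope of the penalty is due to Fan & Li (2001). The Frobenius-norm bound on the Hessian is as in Fan & Peng (2004). Minimizing on the true submodel and then checking the other coordinates is the device of Wainwright (2009) and Fan & Lv (2011). Separating deterministic bounds from random ones is the theme of Kuchibhotla (2018). Our contribution is the reduction to Lemma 1, together with the counterexamples in § 3·2 and the extension in § 5. Conditions and proofs are in the Appendix.

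## 2. THE PENALIZED BREGMAN DIVERGENCE ESTIMATOR

### 2·1. *Bregman divergence*

A concave function $q$ generates the loss $Q(y,\mu)=q(\mu)-q(y)+(y-\mu)q'(\mu)$. Given a link $F$, let $q_j(y;\theta)$ be the $j$th derivative of $Q\{y,F^{-1}(\theta)\}$ in $\theta$. Then

$$q_1(y;\theta)=(y-\mu)\,q''(\mu)/F'(\mu),\qquad \mu=F^{-1}(\theta).\tag{1}$$

Under Conditions A6 and A7, this is affine in $y$ with coefficients twice continuously differentiable in $\theta$. Hence, for $\theta$ in any bounded interval,

$$|q_j(y;\theta)|\le C(1+|y|)\qquad(j=1,2,3).\tag{2}$$

### 2·2. *The model and the estimator*

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^{p_n}\times\mathbb R$. With $\widetilde X=(1,X^{\rm T})^{\rm T}$, suppose that

$$m(X)=E(Y\mid X)=F^{-1}(\widetilde X^{\rm T}\widetilde\beta_0).$$

Coordinates are numbered from 0, the intercept. The coefficients $\beta_{j;0}$ are nonzero for $1\le j\le s_n$ and zero for $j>s_n$, where $1\le s_n<p_n$. The superscripts (I) and (II) refer to $S=\{0,\dots,s_n\}$ and its complement. Put $\beta_{\min}=\min_{1\le j\le s_n}|\beta_{j;0}|$.

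For nonnegative penalties $P_j$, the criterion is

$$\ell_n(\widetilde\beta)=L_n(\widetilde\beta)+\sum_{j=1}^{p_n}P_j(|\beta_j|),\qquad L_n(\widetilde\beta)=\frac1n\sum_{i=1}^nQ\{Y_i,F^{-1}(\widetilde X_i^{\rm T}\widetilde\beta)\}.\tag{3}$$

By a local minimizer we mean an estimator $\widetilde\beta_{\rm E}$ that locally minimizes (3) with probability tending to one. It is $r_n^{-1}$-consistent if $\|\widetilde\beta_{\rm E}-\widetilde\beta_0\|=O_P(r_n)$, where $\|\cdot\|$ is the Euclidean norm. It is sparse if ${\rm pr}(\widetilde\beta_{\rm E}^{\rm(II)}=0)\to1$.

### 2·3. *The score*

Write $\theta_i=\widetilde X_i^{\rm T}\widetilde\beta_0$, and define

$$g(u)=\nabla L_n(\widetilde\beta_0+u)=\frac1n\sum_{i=1}^nq_1(Y_i;\theta_i+\widetilde X_i^{\rm T}u)\widetilde X_i,\qquad \hat{\mathcal H}=\frac1n\sum_{i=1}^nq_2(Y_i;\theta_i)\widetilde X_i\widetilde X_i^{\rm T}.$$

A subscript $J$ selects the coordinates in $J$. By (1), $E\{g(0)\}=0$ and, with $m=m(X)$,

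$$\mathcal H=E(\hat{\mathcal H})=-E\Big\{\frac{q''(m)}{F'(m)^2}\widetilde X\widetilde X^{\rm T}\Big\},$$

$$\Omega_n=n\,{\rm cov}\{g_S(0)\}=E\Big\{{\rm var}(Y\mid X)\frac{q''(m)^2}{F'(m)^2}\widetilde X^{\rm(I)}\widetilde X^{\rm(I)T}\Big\}.$$

Let $H_n$ be the $S\times S$ block of $\mathcal H$.

**LEMMA 1** (Score bounds). *Assume Conditions A1, A3, A6 and A7. Fix $K<\infty$, and let $J=\{0,\dots,\nu\}$ with $1\le\nu=\nu_n\le p_n$. There is a random variable $M_n=O_P(1)$ such that, simultaneously for all $u$ with $\max_i|\widetilde X_i^{\rm T}u|\le K$,*

$$\|g_J(0)\|\le M_n(\nu/n)^{1/2},\qquad \|g(u)\|_\infty\le M_n\{(p_n/n)^{1/2}+\|u\|_1\},\tag{4}$$

*and, if $u$ also vanishes outside $J$,*

$$\|g_J(u)-g_J(0)-(\mathcal Hu)_J\|\le M_n\big(\nu n^{-1/2}\|u\|+\nu^{3/2}\|u\|^2\big).\tag{5}$$

## 3. NONCONVEX PENALTIES: $p_n\ll n$

### 3·1. *Consistency*

In this section $P_j=P_{\lambda_n}$ for all $j$. Let the vector $d_n$ and the diagonal matrix $\Sigma_n$ be indexed by $S$, with zero entries for the intercept and

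$$(d_n)_j=P'_{\lambda_n}(|\beta_{j;0}|)\,{\rm sign}(\beta_{j;0}),\qquad(\Sigma_n)_{jj}=P''_{\lambda_n}(|\beta_{j;0}|)\qquad(1\le j\le s_n).$$

Put $a_n=\|d_n\|_\infty$ and $b_n=\max_j|(\Sigma_n)_{jj}|$.

**THEOREM 1** (Existence and consistency). *Under Condition A, let $a_n=O(n^{-1/2})$, $b_n=o(1)$, $p_n^4/n\to0$, $(p_n/n)^{1/2}=o(\lambda_n)$ and $\lambda_n=o(\beta_{\min})$.*

(i) *There is an $(n/p_n)^{1/2}$-consistent local minimizer.*

(ii) *There is a sparse $(n/s_n)^{1/2}$-consistent local minimizer if, in addition, $p_n/n^{1/2}=o(\lambda_n)$ and*

$$\liminf_{n\to\infty}\ \liminf_{\theta\to0+}P'_{\lambda_n}(\theta)/\lambda_n>0.\tag{6}$$

Part (i) is ZJC's Theorem 1.

### 3·2. *Oracle property*

A statement about every consistent local minimizer requires (6) to hold on the scale of the estimation error:

$$\liminf_{n\to\infty}\ \inf_{0<\theta\le K(p_n/n)^{1/2}}P'_{\lambda_n}(\theta)/\lambda_n>0\quad\text{for each fixed }K>0.\tag{7}$$

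**THEOREM 2** (Oracle property). *Under Condition B, let $p_n/n^{1/2}=o(\lambda_n)$, and let $\widetilde\beta_{\rm E}$ be any $(n/p_n)^{1/2}$-consistent local minimizer.*

(i) *If $p_n^2/n=O(1)$ and (7) holds, then $\widetilde\beta_{\rm E}$ is sparse.*

(ii) *Suppose that $\widetilde\beta_{\rm E}$ is sparse, $p_n^5/n\to0$ and $\lambda_n=o(\beta_{\min})$. Let $k$ be fixed, and let $A_n$ be $k\times(s_n+1)$ matrices with $A_nA_n^{\rm T}\to G$. Then, in distribution,*

$$n^{1/2}A_n\Omega_n^{-1/2}\big\{(H_n+\Sigma_n)(\widetilde\beta_{\rm E}^{\rm(I)}-\widetilde\beta_0^{\rm(I)})+d_n\big\}\to N(0,G).\tag{8}$$

This is ZJC's Theorem 2, with the same rates, weaker moment and eigenvalue conditions, and no assumption on $a_n$. It incorporates two corrections, and it is false if either is omitted.

*Remark* 1. ZJC assume (6) in place of (7). Suppose that $P_\lambda(\theta)$ equals $\lambda^2\rho(\theta/\lambda)$ or $\lambda\rho(\theta)$ for a fixed $\rho$. Under the rates in (i), both conditions then say that $\liminf_{t\to0+}\rho'(t)>0$, so they are equivalent. This covers the smoothly clipped absolute deviation, hard thresholding and $L_1$-penalties.

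For a general penalty, (6) is not enough. Take quadratic loss, the identity link, independent random signs $X_1,X_2$, and $Y=X_1+\varepsilon$ with independent $\varepsilon\sim N(0,1)$. Let $\lambda_n=n^{-1/4}$ and $P'_{\lambda_n}(\theta)=\lambda_n(1-n\theta)_+$. All of ZJC's hypotheses hold. With probability tending to one, both least-squares slopes exceed $1/n$ in absolute value, where the penalty is constant. Least squares is therefore an $n^{1/2}$-consistent local minimizer that is not sparse. Under (6) alone, Theorems 1(ii) and 2(ii) still provide some local minimizer with the oracle property.

*Remark* 2. ZJC's Condition A8 is stated as a Lipschitz condition on $P'_{\lambda_n}$. This appears to be a misprint for $P''_{\lambda_n}$, which is the form used in their proof of Theorem 1 and in condition (D) of Fan & Peng (2004). We adopt that form.

With $P'_{\lambda_n}$, (8) can fail. In the model of Remark 1, take

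$$P'_{\lambda_n}(\theta)=(\lambda_n-\theta)_++n^{-1/2}\phi\{n^{1/2}(\theta-1)\},$$

where $\phi\ge0$ is smooth, not identically zero, and supported in $[1,2]$. Then $d_n=0$, $\Sigma_n=0$, $H_n=2I$ and $\Omega_n=4I$. For large $n$, the penalty on $[1/2,\infty)$ is minimal at 1, so the proof of Theorem 1(ii) still gives a sparse $n^{1/2}$-consistent local minimizer. For $v_n=n^{1/2}(\hat\beta_1-1)$, the first-order condition gives $2v_n+\phi(v_n)\to N(0,4)$. But (8) would give $v_n\to Z\sim N(0,1)$, which is impossible because $E\{2Z+\phi(Z)\}>0$.

## 4. CONVEX PENALTIES: $p_n\approx n$

Now let $P_j(\theta)=\lambda_nw_j\theta$, where the weights $w_j\ge0$ may depend on the data. Accordingly, $\Sigma_n=0$, $(d_n)_0=0$ and $(d_n)_j=\lambda_nw_j\,{\rm sign}(\beta_{j;0})$ for $1\le j\le s_n$. Put $w_{\max}^{\rm(I)}=\max_{1\le j\le s_n}w_j$ and $w_{\min}^{\rm(II)}=\min_{j>s_n}w_j$.

**THEOREM 3** (Existence and consistency). *Under Condition A, let $\lambda_nw_{\max}^{\rm(I)}=O_P(n^{-1/2})$.*

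(i) *If $p_n^4/n\to0$, there is an $(n/p_n)^{1/2}$-consistent local minimizer.*

(ii) *If $s_n^4/n\to0$ and $\lambda_nw_{\min}^{\rm(II)}n^{1/2}/(p_n^{1/2}+s_n)\to\infty$ in probability, there is a sparse $(n/s_n)^{1/2}$-consistent local minimizer.*

Part (i) is ZJC's Lemma 1, and part (ii) contains their Theorem 5. Indeed, they keep $\lambda_nw_{\min}^{\rm(II)}$ above a positive constant and assume $s_n^4/n\to0$ and $s_n(p_n-s_n)=o(n)$, which force $p_n^{1/2}+s_n=o(n^{1/2})$.

**THEOREM 4** (Oracle property). *Under Condition B, let $\widetilde\beta_{\rm E}$ be any $(n/s_n)^{1/2}$-consistent local minimizer.*

(i) *If Condition A4 holds, $s_n^2/n=O(1)$ and $\lambda_nw_{\min}^{\rm(II)}n^{1/2}/(s_np_n)^{1/2}\to\infty$ in probability, then $\widetilde\beta_{\rm E}$ is sparse.*

(ii) *If $\widetilde\beta_{\rm E}$ is sparse, $s_n^5/n\to0$ and $(s_n/n)^{1/2}=o(\beta_{\min})$, then (8) holds for all $A_n$ as in Theorem 2.*

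This contains ZJC's Theorem 6, without their assumption on $w_{\max}^{\rm(I)}$.

*Remark* 3. Write $u=\widetilde\beta_{\rm E}-\widetilde\beta_0$. Condition A4 is automatic if $s_np_n=O(n)$, as in ZJC's Theorem 5, because then $\|u\|_1=O_P(1)$. It can also be dropped if $L_n$ is convex. To see this, split $u=v+z$ into its parts on and off $S$. Differentiating $\ell_n$ along $z$ and using convexity gives

$$0=z^{\rm T}g(u)+\lambda_n\sum_{j>s_n}w_j|z_j|\ge\{\lambda_nw_{\min}^{\rm(II)}-\|g(v)\|_\infty\}\|z\|_1.$$

Since $\|v\|_1=O_P(s_n/n^{1/2})=O_P(1)$, (4) applies to $v$. The term in braces is thus positive with probability tending to one, and then $z=0$.

## 5. RELAXING THE CONDITIONS ON THE DIMENSION

In their § 4·1, ZJC leave open whether the fourth- and fifth-power conditions can be relaxed beyond the case of quadratic loss with identity link. They can, for every loss and link considered here. The proofs of Theorems 1–4 do not depend on this section.

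**THEOREM 5** (Larger dimensions).

(i) *In Theorems 1 and 3, $p_n^4$ and $s_n^4$ may be replaced by $p_n^3$ and $s_n^3$.*

(ii) *If $\|H_n^{-1}\Omega_n\|=O(1)$, $\|d_n\|_\infty=O_P(n^{-1/2})$ and $\|\Sigma_n\|=O(1)$, then the conditions $p_n^5/n\to0$ and $s_n^5/n\to0$ may be deleted from Theorems 2(ii) and 4(ii).*

The first two assumptions in (ii) belong to ZJC's oracle theorems, and the third is weaker than the condition $b_n=o(1)$ of their Theorem 1. The remaining hypotheses still limit the dimension. Since $s_n\beta_{\min}\le\|\widetilde\beta_0\|_1\le C$, they imply $s_n^2p_n^2=o(n)$ in Theorem 2(ii) and $s_n^3=o(n)$ in Theorem 4(ii).

Fan & Peng (2004) remarked that a cubic condition is attainable for generalized linear models. Like Fan & Lv (2011), we treat the Taylor remainder as a quadratic form, but we assume no upper bound on its eigenvalues.

## APPENDIX

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The constants $c,C>0$ do not depend on $n$ and may change from line to line. We abbreviate $p_n$ and $s_n$ to $p$ and $s$. The conditions keep ZJC's labels; their Condition A2 is not needed.

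*Condition* A comprises the following, with A8 applying only to the penalties of § 3.

A1. $\|\widetilde\beta_0\|_1\le C$ and $\|X\|_\infty\le C$.

A3. $E(Y^2)\le C$.

A5. The smallest eigenvalue of $\mathcal H$ is at least $c$.

A6. On the domain of $F$, $q$ has four continuous derivatives and $q''<0$.

A7. The link $F$ maps an open interval bijectively onto $\mathbb R$, has three continuous derivatives, and satisfies $F'\ne0$.

A8. $P_{\lambda_n}(0)=0$, and $P''_{\lambda_n}$ is $D$-Lipschitz on $(C_0\lambda_n,\infty)$ for constants $C_0$ and $D$.

For the existence results we take $P_{\lambda_n}$ to be lower semicontinuous, so that minima over compact sets are attained, as ZJC tacitly require.

*Condition* B comprises A1, A6–A8 and the following, which under A1 are consequences of ZJC's B3 and B5.

B3′. $E(|Y|^3)\le C$.

B5′. The smallest eigenvalue of $\Omega_n$ is at least $c$.

Finally, ZJC's Condition A4 bounds the fitted means on a "large enough" set of parameters. We read this as a set containing the estimator, with the means bounded within the domain of $F$. We need it only in Theorem 4(i), in the following form.

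A4. $\max_i|\widetilde X_i^{\rm T}\widetilde\beta_{\rm E}|=O_P(1)$.

*Proof of Lemma* 1. Put $t_i=\widetilde X_i^{\rm T}u$. Condition A1 gives $|\theta_i|\le C$ and $|t_i|\le C\|u\|_1$. Expanding the scalar function $q_1(Y_i;\cdot)$ at $\theta_i$ and using (2), we obtain

$$\|g(u)-g(0)\|_\infty\le\frac Cn\sum_{i=1}^n(1+|Y_i|)|t_i|,\qquad \|g(u)-g(0)-\hat{\mathcal H}u\|_\infty\le\frac Cn\sum_{i=1}^n(1+|Y_i|)t_i^2.\tag{9}$$

Since $n^{-1}\sum_i(1+|Y_i|)=O_P(1)$, these bounds are $O_P(1)\|u\|_1$ and $O_P(1)\|u\|_1^2$, uniformly in $u$.

Every entry of $g(0)$ and of $\hat{\mathcal H}-\mathcal H$ is an average of $n$ independent centred variables whose variances are bounded, by (2) and Condition A3. Summing the variances gives

$$E\|g_J(0)\|^2\le C\nu/n,\qquad E\|g(0)\|^2\le Cp/n,\qquad E\|(\hat{\mathcal H}-\mathcal H)_{JJ}\|_F^2\le C\nu^2/n.$$

Markov's inequality now yields (4). It also yields (5), because vectors supported in $J$ satisfy $\|x\|\le(2\nu)^{1/2}\|x\|_\infty$ and $\|x\|_1^2\le2\nu\|x\|^2$. □

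We record the corresponding expansion of the active penalty $\Pi(u)=\sum_{j=1}^sP_j(|\beta_{j;0}+u_j|)$. If $\|u\|\le\beta_{\min}/2$, no active coefficient changes sign. For the penalties of § 3, Condition A8 and $\lambda_n=o(\beta_{\min})$ then give, for large $n$,

$$\|\nabla_S\Pi(u)-d_n-\Sigma_nu_S\|\le D\|u\|^2.\tag{10}$$

For those of § 4, the left-hand side is zero.

*Proof of Theorems* 1 *and* 3. Take $\nu=p$ for part (i) and $\nu=s$ for part (ii). Put $J=\{0,\dots,\nu\}$ and $r_n=(\nu/n)^{1/2}$. Since $\nu^4/n\to0$, we can choose $R_n$ with $r_n=o(R_n)$ and $\nu^{3/2}R_n\to0$. In Theorem 1 we also arrange that $R_n\le\beta_{\min}/2$, which is possible because $r_n=o(\beta_{\min})$.

Let $\hat u$ minimize $\ell_n(\widetilde\beta_0+u)$ over the vectors supported in $J$ with $\|u\|\le R_n$. On this ball $\|u\|_1\le1$ for large $n$, so Lemma 1 applies. Integrating the score from $0$ to $u$ gives

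$$L_n(\widetilde\beta_0+u)-L_n(\widetilde\beta_0)\ge\tfrac12u^{\rm T}\mathcal Hu-M_nr_n\|u\|-M_n(\nu n^{-1/2}+\nu^{3/2}R_n)\|u\|^2.\tag{11}$$

The inactive penalties are nonnegative and vanish at $u=0$. For the active ones,

$$\Pi(u)-\Pi(0)\ge-\|d_n\|\,\|u\|-o(1)\|u\|^2,$$

by integrating (10) in Theorem 1 and by the triangle inequality in Theorem 3. In both cases $\|d_n\|=O_P(r_n)$. Condition A5 therefore gives

$$0\ge\ell_n(\widetilde\beta_0+\hat u)-\ell_n(\widetilde\beta_0)\ge\{c-o_P(1)\}\|\hat u\|^2-O_P(r_n)\|\hat u\|.$$

Hence $\|\hat u\|=O_P(r_n)=o_P(R_n)$, and $\hat u$ is interior to the ball with probability tending to one. This proves (i).

For (ii), it remains to vary the coordinates outside $S$. By (4), $\|g(\hat u)\|_\infty=O_P\{(p^{1/2}+s)/n^{1/2}\}$. Take $\gamma=c\lambda_n$ in Theorem 1, with $c$ smaller than the limit in (6), and $\gamma=\lambda_nw_{\min}^{\rm(II)}$ in Theorem 3. With probability tending to one, $\|g\|_\infty<\gamma$ near $\hat u$, and $P_j(\theta)\ge\gamma\theta$ for $j>s$ and all small $\theta\ge0$. For $v$ supported in $S$ and near $\hat u$, and small $z$ supported off $S$, it follows that

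$$\ell_n(\widetilde\beta_0+v+z)\ge\ell_n(\widetilde\beta_0+v)-\gamma\|z\|_1+\gamma\|z\|_1\ge\ell_n(\widetilde\beta_0+\hat u).\qquad\square$$

*Proof of Theorems* 2 *and* 4. Let $u=\widetilde\beta_{\rm E}-\widetilde\beta_0$. Then $\|u\|=O_P(r_n)$, where $r_n=(p/n)^{1/2}$ in Theorem 2 and $r_n=(s/n)^{1/2}$ in Theorem 4.

*Part* (i). We have $\|u\|_1=O_P(p^{1/2}r_n)$. Also $\max_i|\widetilde X_i^{\rm T}u|=O_P(1)$, by $p^2/n=O(1)$ in Theorem 2 and by Condition A4 in Theorem 4. Thus (4) gives $\|g(u)\|_\infty=O_P(p^{1/2}r_n)$. If $u_j\ne0$ for some $j>s$, the first-order condition in that coordinate implies

$$P_j'(|u_j|)\le\|g(u)\|_\infty=O_P(p^{1/2}r_n).$$

In Theorem 4, the left-hand side is at least $\lambda_nw_{\min}^{\rm(II)}$. In Theorem 2, (7) bounds it below by $c_K\lambda_n$, for some $c_K>0$, on the event $\|u\|\le Kr_n$; this event has probability arbitrarily close to one for large $K$. Each lower bound divided by $p^{1/2}r_n$ tends to infinity in probability. The probability that such a $j$ exists therefore tends to zero.

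*Part* (ii). With probability tending to one, $u$ is supported in $S$, $\|u\|_1\le1$ and $\|u\|\le\beta_{\min}/2$. The first-order condition is then $g_S(u)+\nabla_S\Pi(u)=0$. By (5) with $J=S$, and (10), it becomes

$$(H_n+\Sigma_n)u_S+d_n=-g_S(0)+e_n,\tag{12}$$

where $\|e_n\|=O_P(s^{3/2}r_n^2)=o_P(n^{-1/2})$ by the fifth-power condition. Since $\|A_n\Omega_n^{-1/2}\|\le C$, the term $e_n$ does not affect (8).

For fixed $\alpha\in\mathbb R^k$, write

$$-n^{1/2}\alpha^{\rm T}A_n\Omega_n^{-1/2}g_S(0)=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad \xi_i=-q_1(Y_i;\theta_i)\,\alpha^{\rm T}A_n\Omega_n^{-1/2}\widetilde X_i^{\rm(I)}.$$

The $\xi_i$ are independent and identically distributed, with mean zero and variance $\alpha^{\rm T}A_nA_n^{\rm T}\alpha$. By (2) and Condition B3′, $E|\xi_i|^3\le Cs^{3/2}=o(n^{1/2})$. Consequently,

$$E\exp\Big({\rm i}\,n^{-1/2}\sum_{i=1}^n\xi_i\Big)=\Big\{1-\frac{\alpha^{\rm T}G\alpha+o(1)}{2n}\Big\}^n\to\exp(-\alpha^{\rm T}G\alpha/2).$$

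This is the characteristic function of $N(0,G)$, and (8) follows. □

*Proof of Theorem* 5. Let $J=\{0,\dots,\nu\}$ with $\nu^2/n\to0$, and define the nonrandom quadratic form $V(u)=E\{(1+|Y|)(\widetilde X^{\rm T}u)^2\}$. The variance calculation in Lemma 1 shows that the $J\times J$ block of $n^{-1}\sum_i(1+|Y_i|)\widetilde X_i\widetilde X_i^{\rm T}$ differs from its mean by $o_P(1)$ in norm. Inserting this in (9) sharpens (5) to

$$\|g_J(u)-g_J(0)-(\mathcal Hu)_J\|\le O_P(\nu n^{-1/2})\|u\|+C\nu^{1/2}\{V(u)+o_P(1)\|u\|^2\},\tag{13}$$

uniformly over $u$ supported in $J$ with $\|u\|_1\le1$. Also, $m(X)$ lies in a fixed compact interval on which $|q''|$ and $|F'|$ are bounded away from zero and infinity. In particular, $E\{(\widetilde X^{\rm T}u)^2\}\le Cu^{\rm T}\mathcal Hu$ for every fixed $u$.

*Part* (i). The Cauchy–Schwarz inequality and Conditions A3 and A5 give

$$V(u)\le C\|u\|_1(u^{\rm T}\mathcal Hu)^{1/2}\le C\nu^{1/2}u^{\rm T}\mathcal Hu.$$

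By (13), the last term of (11) may be replaced by $O_P(\nu n^{-1/2}+\nu R_n)u^{\rm T}\mathcal Hu$. It now suffices that $r_n=o(R_n)$ and $\nu R_n\to0$, which can be arranged when $\nu^3/n\to0$. The rest of the existence proof is unchanged.

*Part* (ii). Let $u$ and $r_n$ be as in the proof of Theorems 2 and 4. The implied limits on the dimension noted in § 5 give $s^{1/2}r_n\to0$ and $s^{1/2}r_n^2=o(n^{-1/2})$. Only the bound on $e_n$ in (12) needs a new argument, since the last step of that proof requires just $s^3=o(n)$.

Put $h=u_S^{\rm T}H_nu_S$. We have $1+|Y|\le C[1+\{Y-m(X)\}^2]$, and the largest eigenvalue of $H_n^{-1/2}\Omega_nH_n^{-1/2}$ is at most $\|H_n^{-1}\Omega_n\|$. Hence

$$V(u)\le Cu_S^{\rm T}(H_n+\Omega_n)u_S\le Ch.$$

By (10) and (13) with $J=S$, it follows that $\|e_n\|\le O_P(s^{1/2})(r_n^2+h)$. Multiplying (12) by $u_S^{\rm T}$ gives

$$h\le O_P(r_n^2)+O_P(s^{1/2}r_n)(r_n^2+h).$$

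Thus $h=O_P(r_n^2)$, and $\|e_n\|=O_P(s^{1/2}r_n^2)=o_P(n^{-1/2})$. □
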